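\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Consistency Excludes Transitivity in the Probit Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probit network model generates a graph by thresholding correlated normal variables. The correlations are meant to produce transitivity, while the node parameters are estimated from the degrees. We ask whether any covariance matrix serves both purposes, and show that none does when the edge probabilities are at most a constant below $1/2$. If the moment estimator recovers these probabilities with vanishing relative error, then the observed clustering coefficient differs by $o_p(1)$ from its value under independent edges. No condition is placed on the covariance matrix, the sparsity or the degree heterogeneity. A corresponding result holds for every connected subgraph without a bridge. For sparse networks whose edge probabilities have the same logarithmic order, we find the exact trade-off: a closure probability $C$ requires a relative degree variance of at least $C/(1-C)$, and this value is attained.
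\end{abstract}

\section{Introduction}

Two features recur in network data. Nodes differ widely in their numbers of links, and two nodes with a common neighbor are much more likely to be linked than two arbitrary nodes. The second feature is called transitivity. It is measured by the clustering coefficient, which in many real networks is substantial even though the edge density is close to zero [\cite{WS98}].

The first feature is commonly modelled by giving each node its own parameter, as in the $p_1$ model of \cite{HL81} and in the $\beta$-model. For the latter, consistency of the maximum likelihood estimator is due to \cite{CDS11} and asymptotic normality to \cite{YX13}. These models have independent dyads, so a common neighbor does not make a link more probable.

\cite{Yan18} proposes the probit network model as a remedy. Edges are obtained by thresholding a normal vector with covariance matrix $\Sigma$. That paper argues that a suitable $\Sigma$ represents transitivity and other subgraph effects. It also shows that the moment estimator based on the degrees is consistent, provided that all correlations are nonpositive, or that all are nonnegative and those of adjacent edges are very small. Later consistency results for dependent networks include \cite{SS20} for generalized $\beta$-models, \cite{Shi26} for multilayer probit networks and \cite{WLY26} for probit networks with random node effects. These results give sufficient conditions on the dependence. They do not say which networks can still be generated once estimation succeeds.

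In this paper we ask whether there is any $\Sigma$ for which the moment estimator is consistent and the dependence contributes to the clustering coefficient. We have not found this question in the literature. When the edge probabilities are at most a constant below $1/2$, and consistency means that they are recovered with vanishing relative error, the answer is no (Theorem \ref{thm:main}). We also bound the clustering coefficient by the estimation risk in finite samples (Theorem \ref{thm:finite}), and obtain the exact asymptotic trade-off for sparse networks (Theorem \ref{thm:sharp}). Examples show that the notion of consistency and the boundary $1/2$ cannot be relaxed.

The closest earlier work is \cite{Can20}. They threshold a normal vector with a one-parameter exchangeable covariance, and find broad degree distributions and many triangles but vanishing clustering. Other covariances do give high clustering. An example is the binding scheme of \cite{Bu24}, which for a fixed partition of the node pairs is a probit network model with correlations $0$ and $1$. Our results show what such clustering must cost, for every covariance matrix. \cite{Cha21,Cha23} bound triangle counts by a different quantity, the overlap of two independent draws from a model. \cite{CD13} show that many dense exponential random graph models behave like independent ones.

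Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:asym} states the results, Section \ref{sec:ext} treats covariates, and Section \ref{sec:disc} discusses the scope of the conclusions. The proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}

Let $A=(a_{ij})$ be the adjacency matrix of a simple undirected graph on $n\ge3$ nodes, with degrees $d_i=\sum_{j\ne i}a_{ij}$.

\subsection{Model}

Let $\mathbf u=(u_{ij})_{i<j}$ be a centered normal vector with unit variances and covariance matrix $\Sigma=(\sigma_{(ij)(kl)})$, and put $u_{ji}=u_{ij}$. The probit network model with parameter $\alpha^*\in\mathbb R^n$ is
\[
a_{ij}=1(\alpha_i^*+\alpha_j^*\ge u_{ij}).
\]
Both $\alpha^*$ and $\Sigma$ may depend on $n$. The matrix $\Sigma$ may be singular and may have entries of both signs. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bPhi=1-\Phi$. We write
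\[
t_{ij}=-(\alpha_i^*+\alpha_j^*),\qquad p_{ij}=\E a_{ij}=\bPhi(t_{ij}),\qquad \mu_i=\E d_i,
\]
and
\[
q_n=\min_{i\neq j} t_{ij},\qquad Q_n=\max_{i\neq j} t_{ij},\qquad \bar p_n=\max_{i\neq j} p_{ij}.
\]
Let $P=(p_{ij})$, with zero diagonal. Our basic condition is that the edge probabilities stay below $1/2$:
\begin{equation}\label{eq:A}
q_n\ge q\quad\text{for a constant }q>0.
\end{equation}

For a symmetric nonnegative matrix $B$ with zero diagonal, define
\[
T(B)=\sum_{i,j,k}B_{ij}B_{ik}B_{jk},\qquad S(B)=\sum_{i}\sum_{j\ne k}B_{ij}B_{ik},\qquad C(B)=\frac{T(B)}{S(B)},
\]
with $0/0=0$. Then $C(A)$ is the global clustering coefficient, the fraction of $2$-stars that are closed. The number $C(P)$ is the ratio of the expected counts under independent edges. It does not involve $\Sigma$, and $C(P)\le\bar p_n$. More generally, for a fixed graph $H$ let
\[
N_H(B)=\sum_x B(x),\qquad B(x)=\prod_{\{w,w'\}\in E(H)}B_{x(w)x(w')},
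\]
where $x$ ranges over the injections from the vertices of $H$ into $\{1,\dots,n\}$.

\subsection{Estimation}

The moment estimator $\widehat\alpha$ of \cite{Yan18} solves
\begin{equation}\label{eq:moment}
d_i=\sum_{j\ne i}\widehat p_{ij},\qquad \widehat p_{ij}=\Phi(\widehat\alpha_i+\widehat\alpha_j),\qquad i=1,\dots,n.
\end{equation}
There is at most one solution, since the right side is the gradient of a strictly convex function. We call $\widehat\alpha$ \emph{ratio consistent} if it exists with probability tending to one and $\max_{i\ne j}|\widehat p_{ij}/p_{ij}-1|=o_p(1)$. Since $|(\log\bPhi)'(t)|\le1+|t|$, under \eqref{eq:A} ratio consistency follows from
\begin{equation}\label{eq:cons}
\|\widehat\alpha-\alpha^*\|_\infty=o_p(1/Q_n).
\end{equation}
For bounded parameters, \eqref{eq:cons} is the ordinary consistency studied by \cite{Yan18}.

By \eqref{eq:moment}, $\xi_i=d_i/\mu_i-1$ is the relative error of the fitted expected degree of node $i$. Ratio consistency therefore implies
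\begin{equation}\label{eq:D}
\max_i|\xi_i|=o_p(1).
\end{equation}
With the loss $h(x)=\min(x^2,|x|)$, we measure the size of these errors by
\[
r_i=\E h(\xi_i),\qquad R_n=\frac{\sum_i\mu_i^2r_i}{\sum_i\mu_i^2},\qquad V_n=\frac{\sum_i\Var(d_i)}{\sum_i\mu_i^2}.
\]
These quantities are defined whether or not $\widehat\alpha$ exists, and $R_n\le V_n$.

\section{Asymptotic properties}\label{sec:asym}

A bridge of a connected graph is an edge whose removal disconnects it. Cycles, and cliques on at least three vertices, have no bridges. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, and let $\Sigma$ be arbitrary. If $\widehat\alpha$ is ratio consistent, or more generally if \eqref{eq:D} holds, then
\[
C(A)=C(P)+o_p(1).
\]
In particular, $C(A)=o_p(1)$ if $\bar p_n\to0$. Moreover, for every fixed connected graph $H$ with $\nu\ge3$ vertices and no bridge,
\begin{equation}\label{eq:H}
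N_H(A)=N_H(P)+o_p\Big(\sum_i\mu_i^{\nu-1}\Big).
\end{equation}
\end{theorem}

For bounded parameters, \eqref{eq:H} says that $N_H(A)/N_H(P)\to1$ in probability. In general, $\sum_i\mu_i^{\nu-1}$ is the order of the number of stars on $\nu$ vertices, which is the scale used by the clustering coefficient when $\nu=3$.

In sparse networks, \eqref{eq:D} gives no control of variances. For example, suppose that all $p_{ij}$ equal $p$, and that a fraction $\epsilon\to0$ of the pairs at node $i$ share one latent variable, independent of the rest. If $p=o(\epsilon^2)$, these edges are absent with probability tending to one and carry a negligible part of $\mu_i$. Yet they force $\Var(d_i)/\mu_i^2\to\infty$. We therefore need an inequality for the edges that are actually present, with a constant that does not deteriorate as the thresholds grow.

\begin{proposition}\label{prop:key}
Let $(X_j)_{j\in J}$ be a finite centered normal vector with unit variances and correlations $\sigma_{jk}$. Let $t_j\ge q>0$, $a_j=1(X_j\ge t_j)$, $p_j=\E a_j$, $d=\sum_ja_j$ and $\mu=\E d$. Then
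\[
\sum_{j,k}p_jp_k\sigma_{jk}^2+\E\Big[1(d\le2\mu)\sum_{j,k}a_ja_k\sigma_{jk}^2\Big]\le K_q\,\mu^2\,\E h(d/\mu-1),
\]
where $K_q$ depends only on $q$.
\end{proposition}

Thus, if a degree obeys the law of large numbers, most pairs of edges present at that node have nearly uncorrelated latent variables. Such pairs cannot supply a positive proportion of additional closed $2$-stars. The proposition also gives a finite-sample bound.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:A} and $\min_i\mu_i\ge4$. For each $\eta\in(0,1)$ there is a constant $K$, depending only on $q$ and $\eta$, such that for all $n$ and all $\Sigma$,
\begin{equation}\label{eq:finite}
\E\Big[C(A)\,1\big(\max_i|\xi_i|\le1/2\big)\Big]\le K(\bar p_n^{\,\eta}+R_n).
\end{equation}
\end{theorem}

Next consider the closure probability $\overline C_n=\E T(A)/\E S(A)$, which is the version of the clustering coefficient used by \cite{Can20}. For this quantity we obtain the best constant.

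\begin{theorem}\label{thm:sharp}
Assume that $q_n\to\infty$, $Q_n/q_n\to1$ and $\min_i\mu_i\to\infty$. Then, uniformly over all $\Sigma$,
\[
\overline C_n\le\frac{V_n}{1+V_n}+o(1).
\]
\end{theorem}

The first two conditions say that the $p_{ij}$ tend to zero and that their logarithms are asymptotically equal. In this regime, a closure probability of $1/2$ requires $V_n\ge1-o(1)$. The root mean squared error of the fitted degrees is then as large as the expected degrees themselves.

The last result shows that the three theorems are sharp.

\begin{proposition}\label{prop:ex}
Each of the following occurs for a sequence of probit network models with $n\to\infty$, equal node parameters and nonsingular $\Sigma$.

\noindent(i) $\bar p_n\to0$ and $\|\widehat\alpha-\alpha^*\|_\infty=O_p(1/Q_n)$, but $C(A)$ does not tend to zero in probability. Hence $o_p$ cannot be replaced by $O_p$ in \eqref{eq:cons}.

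\noindent(ii) All $p_{ij}=1/2$ and $\|\widehat\alpha-\alpha^*\|_\infty=O_p(1/n)$, but $|C(A)-C(P)|=1/2$ with probability tending to one. Hence $q=0$ cannot be allowed in \eqref{eq:A}.

\noindent(iii) $\widehat\alpha$ is ratio consistent, $\bar p_n^{1/2}=o(R_n)$, and the left side of \eqref{eq:finite} is at least $(1-o(1))R_n$.

\noindent(iv) For any given $V\in(0,\infty)$, the conditions of Theorem \ref{thm:sharp} hold, $V_n\to V$ and $\overline C_n\to V/(1+V)$.
\end{proposition}

\section{Extensions}\label{sec:ext}

The proofs of Theorems \ref{thm:main}--\ref{thm:sharp} do not use the additive form of $t_{ij}$. They apply to any symmetric array of nonrandom thresholds. In particular, they apply conditionally on the covariates to the model
\[
a_{ij}=1(Z_{ij}^\top\gamma^*+\alpha_i^*+\alpha_j^*\ge u_{ij})
\]
of \cite{Yan18}, even when $\Sigma$ depends on the covariates. Any estimator of $(\alpha^*,\gamma^*)$ that matches the degrees and is ratio consistent gives \eqref{eq:D}, whatever equations are used for $\gamma$. Under \eqref{eq:A}, the observed clustering is then asymptotically determined by the covariates and the node parameters alone.

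The results do not extend to latent variables that are only marginally normal. Let $U_1,\dots,U_n$ be independent and uniform on a circle of length one, and put $u_{ij}=\Phi^{-1}(2\,\mathrm{dist}(U_i,U_j))$. These variables are standard normal and pairwise independent, and those at any one node are mutually independent. If all $p_{ij}$ equal a fixed $p<1/2$, then every degree is binomial and \eqref{eq:D} holds. However, $A$ is a random geometric graph and $C(A)\to3/4$ in probability, whereas $C(P)=p$.

\section{Discussion}\label{sec:disc}

The probit network model can generate transitive networks, and its edge probabilities can be estimated consistently from the degrees. Under \eqref{eq:A}, no sequence of covariance matrices gives both consistent estimation and clustering beyond $C(P)$. Weakening the known sufficient conditions for consistency cannot change this. The geometric example shows that the obstruction comes from joint normality.

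Our conclusions have two limits. First, they concern estimators that match the degrees. They do not exclude other estimators that exploit a known structure of $\Sigma$. Second, in sparse networks they control the difference $C(A)-C(P)$. The ratio $C(A)/C(P)$ can diverge while both terms vanish, as it does in the example for Proposition \ref{prop:ex}(iii). We leave open whether \eqref{eq:H} holds for all connected graphs with bridges, and whether the condition $Q_n/q_n\to1$ can be removed from Theorem \ref{thm:sharp}.

\section{Appendix}

\subsection{Preliminaries}

Put $X_{ij}=-u_{ij}$, so that $a_{ij}=1(X_{ij}\ge t_{ij})$. Choose unit vectors $\bv_{ij}$ with $\langle\bv_{ij},\bv_{kl}\rangle=\sigma_{(ij)(kl)}$. We use the standard bounds
\begin{equation}\label{eq:mills}
t\le\phi(t)/\bPhi(t)\le1+t,\qquad \bPhi(t)\le e^{-t^2/2}\qquad(t\ge0).
\end{equation}
The first implies that $e^{t^2/2}\bPhi(t)$ is nonincreasing. We also need the following inequality.

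\begin{theorem}[\cite{Kha67}; \cite{Sid67}]\label{thm:sidak}
For any centered normal vector $(Y_0,\dots,Y_m)$ and positive numbers $c_0,\dots,c_m$,
\[
\P(|Y_l|<c_l,\ 0\le l\le m)\ge\P(|Y_0|<c_0)\,\P(|Y_l|<c_l,\ 1\le l\le m).
\]
\end{theorem}

Let $(Y,Y')$ be standard bivariate normal with correlation $\sigma$. If $f$ has coefficients $f_l$ in the orthonormal Hermite basis, then Mehler's formula gives $\Cov(f(Y),f(Y'))=\sum_{l\ge1}f_l^2\sigma^l$. Hence
\begin{equation}\label{eq:even}
\Cov(f(Y),f(Y'))\le\sigma^2\,\Var f(Y)\qquad\text{if $f$ is even}.
\end{equation}
The identity of \cite{Pla54} states that
\begin{equation}\label{eq:plackett}
\P(Y\ge s,Y'\ge t)=\bPhi(s)\bPhi(t)+\phi(s)\phi(t)\int_0^\sigma\Lambda(z)\,dz,
\end{equation}
where
\[
\Lambda(z)=\frac1{\sqrt{1-z^2}}\exp\Big\{\frac{2zst-z^2(s^2+t^2)}{2(1-z^2)}\Big\}.
\]
In particular, this probability increases with $\sigma$.

\begin{lemma}\label{lem:tail}
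Let $Y_1,\dots,Y_m$ be jointly normal with standard marginals and with all pairwise correlations at most $\delta$, where $\delta\ge0$. Let $0<t_1\le\dots\le t_m$ and $\Pi=\P(Y_l\ge t_l\text{ for all }l)$. Then
\begin{equation}\label{eq:tail1}
\Pi\le\exp\Big\{-\frac{\sum_lt_l^2}{2(1+(m-1)\delta)}\Big\}.
\end{equation}
If $\eta\in(0,1)$ and $\delta\le(1-\eta)/(2m^2)$, then, for a constant $K_{m,\eta}$,
\begin{equation}\label{eq:tail2}
\Pi\le K_{m,\eta}\,\bPhi(t_m)^\eta\prod_{l<m}\bPhi(t_l).
\end{equation}
\end{lemma}

\begin{proof}
The event implies $\sum_lt_lY_l\ge\sum_lt_l^2$, and the left side has variance at most $(1+(m-1)\delta)\sum_lt_l^2$. This gives \eqref{eq:tail1}. Since $1/(1+(m-1)\delta)\ge1-m\delta$, it follows from \eqref{eq:mills} that
\[
\Pi\le e^{m^2\delta t_m^2/2}\{\sqrt{2\pi}(1+t_m)\}^m\prod_{l\le m}\bPhi(t_l).
\]
Now use $\bPhi(t_m)^{1-\eta}\le e^{-(1-\eta)t_m^2/2}$ and the boundedness of $(1+t)^me^{-(1-\eta)t^2/4}$.
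\end{proof}

\subsection{Proofs for Proposition \ref{prop:key}}

In this subsection we use the notation of the proposition, and write $\xi=d/\mu-1$ and $r=\E h(\xi)$.

The first lemma says that, when $r$ is small, a set of pairs that is rare under independence remains rare under $\Sigma$. Its proof splits a Laplace transform as in the proof of the inequality of \cite{Jan90}. We run that argument in the opposite direction, with Theorem \ref{thm:sidak} as the correlation inequality. The general idea that concentration forces near-orthogonality also appears in work on the multiple peaks of Gaussian fields [\cite{Cha14}; \cite{DEZ15}].

\begin{lemma}\label{lem:rare}
For every nonrandom set $\cE\subset J\times J$,
\[
\E\Big[1(d\le2\mu)\sum_{(j,k)\in\cE}a_ja_k\Big]\le450\Big(r\mu^2+\sum_{(j,k)\in\cE}p_jp_k\Big).
\]
\end{lemma}

\begin{proof}
Let $b_j=1(|X_j|\ge t_j)$, $D=\sum_jb_j$ and $\lambda=1/\mu$. Then $\E b_j=2p_j$. Also $D=d+d'$, where $d'=\sum_j1(-X_j\ge t_j)$ has the same distribution as $d$. For $I\subset J$ and $D_I=\sum_{k\in I}b_k$, we have
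\[
e^{-\lambda D_I}=\prod_{k\in I}\big\{e^{-\lambda}+(1-e^{-\lambda})1(|X_k|<t_k)\big\}.
\]
Expanding the product gives a nonnegative combination of indicators of symmetric rectangles. Applying Theorem \ref{thm:sidak} to each term, we get
\begin{equation}\label{eq:neg}
\E[b_je^{-\lambda D_I}]\le2p_j\,\E e^{-\lambda D_I}.
\end{equation}

Fix $j$, and take $I=\{k:(j,k)\notin\cE\}$ and $U_j=D-D_I$. Since $e^y\ge1+y$, and $e^{-y}$ is $1$-Lipschitz on $[0,\infty)$,
\[
e^{-\lambda D}(1+\lambda U_j)\le e^{-\lambda D_I}\le e^{-\lambda D}+\lambda U_j.
\]
Substituting these bounds in the two sides of \eqref{eq:neg} yields
\[
\lambda\E[e^{-\lambda D}b_jU_j]\le-\Cov(b_j,e^{-\lambda D})+2\lambda p_j\E U_j.
\]
Sum over $j$ and multiply by $\mu$. With $Y=D/\mu$, this gives
\[
\E\Big[e^{-Y}\sum_{\cE}b_jb_k\Big]\le-\mu^2\Cov(Y,e^{-Y})+4\sum_{\cE}p_jp_k.
\]
We have $\E Y=2$ and $Y-2=\xi+\xi'$, where $\xi'=d'/\mu-1$. Moreover, $|e^{-2}-e^{-Y}|\le\min(1,|Y-2|)$ and $h(x+y)\le4h(x)+4h(y)$. Therefore
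\[
-\Cov(Y,e^{-Y})=\E[(Y-2)(e^{-2}-e^{-Y})]\le\E h(Y-2)\le8r.
\]

On the event $\{d\le2\mu,\ d'\le2\mu\}$ we have $a_ja_k\le e^4e^{-Y}b_jb_k$. On the event $\{d\le2\mu<d'\}$ we have $\sum_{\cE}a_ja_k\le4\mu^2$, and this event has probability at most $\P(\xi'>1)\le r$. The expectation in the lemma is thus at most $(8e^4+4)r\mu^2+4e^4\sum_{\cE}p_jp_k$.
\end{proof}

The second lemma shows that strongly correlated pairs are rare under independence. For fixed thresholds it is closely related to the result of \cite{AS15} that convergence of the empirical distribution of normal variables requires vanishing average correlation. Here we need uniformity in the thresholds, and the loss $h$ in place of the variance.

\begin{lemma}\label{lem:corr}
With $c_q=(1-e^{-q^2/4})/\sqrt2$, we have $\sum_{j,k}p_jp_k\sigma_{jk}^2\le4c_q^{-2}r\mu^2$.
\end{lemma}

\begin{proof}
Let $f(x)=1-e^{-x^2/2}$. Fix $j,k$, and put $s=\sigma_{jk}^2$ and $c=\{2/(2-s)\}^{1/2}$. A normal integral gives
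\[
\E[e^{-X_k^2/2}\mid X_j=x]=(2-s)^{-1/2}\exp\Big\{-\frac{sx^2}{2(2-s)}\Big\}.
\]
Integrating against $\phi$ over $[t_j,\infty)$, we get $\E[a_je^{-X_k^2/2}]=\bPhi(ct_j)/\sqrt2$. Since $c^2-1\ge s/2$ and $e^{t^2/2}\bPhi(t)$ is nonincreasing,
\[
\Cov(a_j,f(X_k))=\frac{\bPhi(t_j)-\bPhi(ct_j)}{\sqrt2}\ge\frac{p_j(1-e^{-sq^2/4})}{\sqrt2}\ge c_q\,p_j\sigma_{jk}^2.
\]
The last step uses concavity in $s\in[0,1]$.

Put $\theta=\mu^{-2}\sum_{j,k}p_jp_k\sigma_{jk}^2$ and $F=\mu^{-1}\sum_kp_k\{f(X_k)-\E f(X_k)\}$. The preceding display gives $\E[\xi F]\ge c_q\theta$. Also $|F|\le1$, and $\E F^2\le\theta$ by \eqref{eq:even}. For $|y|\le1$ and $0<\lambda\le1$ we have $|xy|\le h(x)/\lambda+\lambda y^2$, as one sees by treating $|x|\le1$ and $|x|>1$ separately. Hence $c_q\theta\le r/\lambda+\lambda\theta$. Take $\lambda=c_q/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Apply Lemma \ref{lem:rare} to $\cE=\{(j,k):\sigma_{jk}^2>s\}$ and integrate over $s\in(0,1)$. This bounds the expectation in the proposition by $450(r\mu^2+\sum_{j,k}p_jp_k\sigma_{jk}^2)$. Lemma \ref{lem:corr} completes the proof.
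\end{proof}

\subsection{Proofs for Theorems \ref{thm:main} and \ref{thm:finite}}

For $B\in\{A,P\}$, define
\[
\Gamma_i(B)=\Big(\sum_{j,k\neq i}B_{ij}B_{ik}\sigma_{(ij)(ik)}^2\Big)^{1/2}.
\]
This is the Frobenius norm of $\sum_{j\neq i}B_{ij}\bv_{ij}\bv_{ij}^\top$. Hence, for every unit vector $\bv$ and every $\delta>0$,
\begin{equation}\label{eq:op}
\sum_{j\neq i}B_{ij}\,1(|\langle\bv_{ij},\bv\rangle|>\delta)\le\delta^{-2}\Gamma_i(B).
\end{equation}
Let $\Omega=\{d_i\le2\mu_i\text{ for all }i\}$. Proposition \ref{prop:key} gives
\begin{equation}\label{eq:Gamma}
\Gamma_i(P)^2+\E[1_\Omega\Gamma_i(A)^2]\le K_qr_i\mu_i^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\E\xi_i=0$ and $\xi_i\ge-1$,
\[
r_i\le\E|\xi_i|=2\E\max(-\xi_i,0)\le2\E\min(1,\max_j|\xi_j|).
\]
So \eqref{eq:D} implies $r^*:=\max_ir_i\to0$ and $\P(\Omega)\to1$.

We first prove \eqref{eq:H}. Let $H$ have $m$ edges, and put $W=\sum_i\mu_i^{\nu-1}$. Below, $K$ denotes constants depending only on $H$. The matrix $B$ is either $P$, or $A$ on the event $\Omega$. In both cases its entries lie in $[0,1]$ and its $i$th row sum is at most $2\mu_i$.

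For a spanning tree $\tau$ of $H$, let $B_\tau(x)$ be the product of the factors of $B(x)$ that belong to $\tau$. Then $B(x)\le B_\tau(x)$. To bound a sum of $B_\tau(x)$, we root the tree, fix the image of the root, drop the injectivity of $x$, and sum over the other vertices, children before parents. A vertex whose parent is mapped to $j$ contributes a factor of at most $2\mu_j$. Rooting at a vertex $w$ that maximizes $\mu_{x(w)}$, we obtain
\begin{equation}\label{eq:tree}
\sum_xB_\tau(x)\le\nu2^{\nu-1}W.
\end{equation}

Fix $\epsilon\in(0,1)$, $L>0$ and $0<\delta\le1/(4m^2)$. We assign each injection $x$ to the first of the following classes whose condition it satisfies:
\begin{itemize}
\item[$\cX_1$:] $\min_w\mu_{x(w)}<\epsilon\max_w\mu_{x(w)}$;
\item[$\cX_2$:] $|\sigma_{x(e)x(f)}|>\delta$ for two distinct edges $e,f$ of $H$;
\item[$\cX_3$:] $t_{x(e)}>L$ for some edge $e$ of $H$;
\item[$\cX_4$:] all remaining injections.
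\end{itemize}

\emph{The class $\cX_1$.} Fix the vertices $w_0$ and $w_1$ at which the maximum and the minimum are attained, and take a shortest path between them. As $H$ has no bridge, $w_1$ has at least two neighbors, and only one of them lies on this path. Thus some spanning tree rooted at $w_0$ gives $w_1$ a child. If $x(w_0)=i$, that child contributes at most $2\epsilon\mu_i$, and every other nonroot vertex contributes at most $2\mu_i$. Summing over $i$, $w_0$ and $w_1$ gives
\begin{equation}\label{eq:X1}
\sum_{x\in\cX_1}B(x)\le K\epsilon W.
\end{equation}

\emph{The class $\cX_2$.} Fix $e\ne f$, and join their vertex sets by a shortest path, which is a single vertex if they meet. Together with $e$ and $f$, it forms a path whose end edges are $e$ and $f$. Write $f=\{w_0,w_1\}$, where $w_1$ is an end of this path. In particular $w_1\notin e$. Extend the path to a spanning tree rooted at $w_0$, and fix $x(w_0)=i$. Outside $\cX_1$, every $\mu_{x(w)}$ is at most $\mu_i/\epsilon$.

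Sum first over the vertices off the path. Next sum over $x(w_1)$, using \eqref{eq:op} with $\bv=\bv_{x(e)}$. Finally sum over the rest of the path. This gives
\begin{equation}\label{eq:X2}
\sum_{x\in\cX_2}B(x)\le\Delta(B):=m^2\delta^{-2}\sum_i(2\mu_i/\epsilon)^{\nu-2}\Gamma_i(B).
\end{equation}
By \eqref{eq:Gamma} and $r^*\to0$, both $\Delta(P)$ and $\E[1_\Omega\Delta(A)]$ are $o(W)$.

\emph{The class $\cX_3$.} Let $f$ be an edge of $H$ whose image has the largest threshold. Since $f$ is not a bridge, there is a spanning tree $\tau_f$ that avoids it. By \eqref{eq:tail2} with $\eta=1/2$, we have $\E A(x)\le K\bPhi(L)^{1/2}P_{\tau_f}(x)$. The same bound clearly holds for $P(x)$. Summing over $f$ and using \eqref{eq:tree},
\begin{equation}\label{eq:X3}
\sum_{x\in\cX_3}\{\E A(x)+P(x)\}\le K\bPhi(L)^{1/2}W.
\end{equation}

\emph{The class $\cX_4$.} Consider at most $2m$ jointly normal standard variables, with pairwise correlations in $[-\delta,\delta]$ and thresholds in $[0,L]$. Divide the probability that all exceed their thresholds by the product of the marginal probabilities. By continuity and compactness, this ratio lies in $[1-\omega,1+\omega]$, where $\omega=\omega(\delta,L,m)\to0$ as $\delta\to0$.

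Call $x,x'\in\cX_4$ separated if $|\sigma_{x(f)x'(e)}|\le\delta$ for all edges $e,f$ of $H$. Then
\[
\E[\{A(x)-P(x)\}\{A(x')-P(x')\}]\le
\begin{cases}
3\omega P(x)P(x')&\text{if $x,x'$ are separated},\\
\bPhi(L)^{-2m}P(x)P(x')&\text{otherwise}.
\end{cases}
\]
The second bound holds because its right side is at least one. For fixed $x'$, the sum of $P(x)$ over the $x\in\cX_4$ not separated from $x'$ is at most $\Delta(P)$. To see this, repeat the proof of \eqref{eq:X2}, with the path consisting of $f$ alone and with the fixed vector $\bv=\bv_{x'(e)}$. Using \eqref{eq:tree}, we conclude that
\begin{equation}\label{eq:X4}
\E\Big[\Big(\sum_{x\in\cX_4}\{A(x)-P(x)\}\Big)^2\Big]\le K\omega W^2+o(W^2).
\end{equation}

Combining \eqref{eq:X1}--\eqref{eq:X4} gives
\[
\limsup_{n\to\infty}W^{-1}\E\big[1_\Omega|N_H(A)-N_H(P)|\big]\le K\{\epsilon+\bPhi(L)^{1/2}+\omega^{1/2}\}.
\]
Let $\delta\to0$, and then let $L\to\infty$ and $\epsilon\to0$. This proves \eqref{eq:H}.

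Now take $H$ to be a triangle, so that $W=\sum_i\mu_i^2$ and $T(A)=T(P)+o_p(W)$. The diagonal terms give $\Gamma_i(A)^2\ge d_i$. By \eqref{eq:Gamma},
\[
\tfrac12\mu_i\,\P(\max_j|\xi_j|\le1/2)\le K_qr^*\mu_i^2,
\]
and therefore $\min_i\mu_i\to\infty$. It follows that
\[
S(A)=\sum_id_i(d_i-1)=(1+o_p(1))W,\qquad S(P)=\sum_i\Big(\mu_i^2-\sum_jp_{ij}^2\Big)=(1+o(1))W.
\]
Since $T(P)\le W$, we obtain $C(A)=C(P)+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $W=\sum_i\mu_i^2$ and $\delta=(1-\eta)/18$. Suppose that the three correlations in a triple of nodes are at most $\delta$. By \eqref{eq:tail2}, the triple forms a triangle with probability at most $K_{3,\eta}\bar p_n^{\,\eta}$ times the product of its two largest edge probabilities. Such triples contribute at most $3K_{3,\eta}\bar p_n^{\,\eta}W$ to $\E T(A)$.

Every other triangle contains a $2$-star whose correlation exceeds $\delta$. These triangles contribute at most $3\delta^{-2}\sum_i\Gamma_i(A)^2$ to $T(A)$. By \eqref{eq:Gamma},
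\[
\E[1_\Omega T(A)]\le3(K_{3,\eta}\bar p_n^{\,\eta}+\delta^{-2}K_qR_n)W.
\]
If $\max_i|\xi_i|\le1/2$, then $\Omega$ occurs and $d_i\ge\mu_i/2\ge2$ for all $i$. In that case $S(A)\ge\sum_id_i^2/2\ge W/8$, and \eqref{eq:finite} follows.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:sharp}}

All $o(1)$ terms in this subsection are uniform in $\Sigma$ and in the nodes. For node pairs $e,f$, put
\[
G_{ef}=\P(a_e=a_f=1)\,1(\sigma_{ef}\ge1/16).
\]

\begin{lemma}\label{lem:var}
Under the conditions of Theorem \ref{thm:sharp}, $\Var(d_i)\ge(1-o(1))\sum_{j,k\ne i}G_{(ij)(ik)}$.
\end{lemma}

\begin{proof}
Let $s=t_e$ and $t=t_f$. For large $n$ we have $s,t\ge1$ and $1/2\le s/t\le2$. By \eqref{eq:plackett},
\[
\kappa_{ef}:=\Cov(a_e,a_f)-\phi(s)\phi(t)\sigma_{ef}=\phi(s)\phi(t)\int_0^{\sigma_{ef}}\{\Lambda(z)-1\}\,dz.
\]
For $-1<z\le0$, the inequalities $-\log(1-z^2)\le z^2/(1-z^2)$ and $s^2+t^2\ge1$ give $\Lambda(z)\le1$. For $0\le z\le1/16$, the inequality $s^2+t^2\le5st/2$ gives $\Lambda(z)\ge e^{zst/2}\ge1$. Thus $\kappa_{ef}\ge0$ whenever $\sigma_{ef}<1/16$.

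If $\sigma_{ef}\ge1/16$, then
\[
\frac{G_{ef}}{\phi(s)\phi(t)}\ge\int_0^{1/16}e^{zq_n^2/2}\,dz\to\infty.
\]
Since $p_ep_f\le\phi(s)\phi(t)$, in this case $\kappa_{ef}\ge G_{ef}-2\phi(s)\phi(t)=(1-o(1))G_{ef}$. The lemma now follows from
\[
\Var(d_i)=\sum_{j,k\neq i}\kappa_{(ij)(ik)}+\Var\Big(\sum_{j\neq i}\phi(t_{ij})X_{ij}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix distinct $i,j,k$, and write $e=(ij)$, $f=(ik)$, $g=(jk)$ and $\Pi=\E[a_ea_fa_g]$. We claim that
\begin{equation}\label{eq:tri}
\Pi\le(\tfrac13+o(1))(G_{ef}+G_{eg}+G_{fg})+o(p_ep_f).
\end{equation}
There are three cases.

If all three correlations are at least $1/16$, then $\Pi$ is at most each of $G_{ef},G_{eg},G_{fg}$, and hence at most their average.

If all three correlations are at most $1/8$, then \eqref{eq:tail1} gives $\Pi\le e^{-6q_n^2/5}$. This is $o(p_ep_f)$, because $p_ep_f=e^{-(1+o(1))q_n^2}$.

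In the remaining case, one correlation is below $1/16$ and another is above $1/8$. Applying \eqref{eq:tail1} to the first pair gives $\Pi\le e^{-16q_n^2/17}$. By monotonicity in the correlation, the value of $G$ for the second pair is at least the mass of $[Q_n,Q_n+1]^2$ under the standard bivariate normal law with correlation $1/8$. This mass is $e^{-(8/9+o(1))q_n^2}$. As $16/17>8/9$, we get $\Pi=o(G_{ef}+G_{eg}+G_{fg})$. This proves \eqref{eq:tri}.

Let $W=\sum_i\mu_i^2$. Summing \eqref{eq:tri} over ordered triples and applying Lemma \ref{lem:var}, we obtain
\[
\E T(A)\le\{(1+o(1))V_n+o(1)\}W.
\]
On the other hand,
\[
\E S(A)=\sum_i\{\Var(d_i)+\mu_i^2-\mu_i\}=(V_n+1-o(1))W.
\]
Dividing the two expressions completes the proof.
\end{proof}

\subsection{Proofs for Proposition \ref{prop:ex}}

It suffices to give examples with singular $\Sigma$. Indeed, for each $n$, the law of $A$ under $(1-\epsilon)\Sigma+\epsilon I$ converges in total variation to its law under $\Sigma$ as $\epsilon\to0$. All the assertions therefore persist if $\epsilon=\epsilon_n$ tends to zero fast enough. Note also that a regular graph of degree $d\in(0,n-1)$ has $\widehat\alpha_i=\frac12\Phi^{-1}(d/(n-1))$ for all $i$.

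\emph{Part (ii).} Let $n\ge6$ be even, and let $\zeta_i=\pm1$ with $\sum_i\zeta_i=0$. Take $\alpha^*=0$ and $u_{ij}=\zeta_i\zeta_jY$ for a single standard normal $Y$. Almost surely, the graph is either two disjoint cliques of size $n/2$ or the complete bipartite graph between the two halves. It is regular of degree $n/2-1$ or $n/2$, so $\|\widehat\alpha\|_\infty=O(1/n)$. Moreover $C(A)\in\{0,1\}$, while $C(P)=1/2$.

For the other parts, let $s$ be an odd prime, let $n=s^2$, and identify the nodes with the affine plane $\mathbb F_s^2$. Each pair of nodes determines one of $s+1$ directions. Choose $\alpha^*$ so that all $p_{ij}$ equal $p=\lambda/(s+1)$. Then $\mu_i=\lambda(s-1)$.

\emph{Parts (iii) and (iv).} Give all pairs with the same direction the same latent variable, independently across directions. The number $M$ of directions present is binomial with parameters $s+1$ and $p$, and every degree equals $d=M(s-1)$. Two adjacent nodes have $s-2$ common neighbors on the line through them, and $(M-1)(M-2)$ off that line. Hence
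\[
T(A)=nd\{s-2+(M-1)(M-2)\},\qquad S(A)=nd(d-1),\qquad V_n=\frac{1-p}{\lambda}.
\]

For (iv), fix $\lambda=1/V$. The moments of $M$ converge to those of a Poisson variable with mean $\lambda$. Therefore $\overline C_n\to\lambda/(\lambda+\lambda^2)=V/(1+V)$.

For (iii), take $\lambda=s^{1/4}$. Then $\widehat p_{ij}/p=M/\lambda\to1$ in probability. Since $C(A)\ge(s-2)/(Ms)$ when $M\ge1$, the left side of \eqref{eq:finite} is at least $(1-o(1))/\lambda$, while $R_n\le V_n\le1/\lambda$. Also $p^{1/2}=o(1/\lambda)$. Theorem \ref{thm:finite} with $\eta=1/2$ then shows that $R_n$ has exact order $1/\lambda$, so $p^{1/2}=o(R_n)$.

\emph{Part (i).} Take $\lambda=2$, and treat half of the directions as above. In the other half, let the latent variable of a pair $\{x,y\}$ depend only on $\pm(x-y)$. All distinct latent variables are independent. The graph is regular of degree $d=M(s-1)+2M'$, where $M$ and $M'$ are binomial with success probability $p$ and with $(s+1)/2$ and $(s^2-1)/4$ trials, respectively.

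Here $M$ converges in law to a Poisson variable with mean one, and $2M'/(s-1)\to1$ in probability. Thus $\widehat\alpha$ exists with probability tending to one, and
\[
\widehat p_{ij}/p=(M+1)/2+o_p(1).
\]
Write $\widehat p_{ij}=\bPhi(\widehat t\,)$. With probability tending to one $\widehat t>0$, and then \eqref{eq:mills} gives
\[
Q_n|\widehat t-Q_n|\le|\widehat t^{\,2}-Q_n^2|\le2|\log(\widehat p_{ij}/p)|=O_p(1).
\]
Hence $\|\widehat\alpha-\alpha^*\|_\infty=O_p(1/Q_n)$. Counting only the triangles within the lines of the $M$ directions, we get
\[
C(A)\ge\frac{M(s-1)(s-2)}{d^2}=\frac{M}{(M+1)^2}+o_p(1),
\]
which does not tend to zero in probability. \qed

\end{document}
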